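# A short proof of the factor 2 approximation for planar separator cuts with unary weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg, Saran and Vazirani showed that, for $b \le \frac13$ and vertex weights given in unary, a $b$-balanced cut of cost at most twice the minimum can be found in a planar graph in polynomial time. We give a short, self-contained proof of this theorem, with edge costs given in binary. Our algorithm raises charges on the vertices and freezes them on sparse cuts; its only subroutine is a shortest path computation based on the planar dual. For binary vertex weights and $b \le \frac13$, the same proof gives a factor $2+\epsilon$, with no loss of balance, in time polynomial in the input length and $1/\epsilon$.

## 1 Introduction

Consider a graph whose edges have costs and whose vertices have weights. A cut is *$b$-balanced* if each side carries at least a fraction $b$ of the total weight, and a $\frac13$-balanced cut is a *separator cut*. Cheap balanced cuts drive many divide-and-conquer algorithms on planar graphs [9]. We give a new proof of the theorem of Garg, Saran and Vazirani [6, 7]: in planar graphs with unary vertex weights, the minimum cost $b$-balanced cut can be approximated within a factor of 2, for every $b \le \frac13$.

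Rao [12, 13] gave a logarithmic approximation for this problem. Park and Phillips [10] showed how to minimize the ratio of the cost of a cut to the weight of its smaller side, in planar graphs with unary weights; their method was later extended to bounded genus [11] and made faster [1]. Fox, Klein and Mozes [3] come within a factor $1+\epsilon$ of the optimal cost, but relax the balance. When the balance must be kept, the factor 2 of [6, 7] remains the best we know of, and it is still in use [2]. We know of no proof of it other than theirs.

That proof accumulates cuts of minimum *net-sparsity*, a ratio that discounts the cost and weight of the pieces already taken. It needs a structural description of the optimal cut, and an analysis of how new cycles in the dual touch old ones. It searches for closed walks with three prescribed parameters, and extracts cycles from them by a further case analysis. Finally, it calls Rao's algorithm to complete the cut.

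We need none of these steps. The whole history of our algorithm is recorded in one integer *charge* per vertex, and the graph never changes. The subroutine looks for a cheap cut whose cost is below the charge on each of its sides. Since this condition involves only one vertex function, it survives the decomposition of a walk into cycles by the triangle inequality. The optimal cut enters only through the fact that both of its sides are heavier than the set accumulated so far.

Several ingredients are borrowed. Accumulating sparse cuts goes back to Rao, and paying once for the accumulated set and once for the last piece is the plan of [6]. Our subroutine is essentially that of Park and Phillips, with a bound on the cost added; we prove it in full. Raising variables proportionally and freezing tight sets is familiar from Fujishige's lexicographically optimal bases [4]. Excluding expensive sets so that the last one is affordable is a standard device in partial covering [5]. Our contribution is to combine these so that net-sparsity is never needed.

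For $n$ vertices, total weight $W$ and total cost $U$, we obtain the factor 2 in time $O(n^5W\log^2(nW)\log U)$. The bound in [6, Theorem 6.2] is $O(n^4UW^2\log(nUW))$. For binary weights, [6] gives a pseudo-approximation, which competes against a cut of larger balance. We obtain a true factor $2+\epsilon$ for all $b\le\frac13$.

Section 3 describes the algorithm, assuming a guess for the optimal cost, and Section 4 proves its guarantee. Section 5 supplies the subroutine and is the only part of the argument that uses planarity. Section 6 removes the guess and states the final theorems.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple planar graph on $n$ vertices, with a fixed embedding. Each edge $e$ has a positive integer $cost(e)$ and each vertex $v$ has a nonnegative integer $wt(v)$; the totals are $U$ and $W>0$. (Zero costs and disconnected graphs are covered by Remark 1.) Put $p(v)=wt(v)/W$. Running times count arithmetic operations on numbers of polynomial length.

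Let $S\subseteq V$ and $\overline S=V\setminus S$. For a function $y$ on vertices, $y(S)$ is its sum over $S$. For a function $c\ge0$ on edges, $c(S)$ is its sum over the edges of the cut $(S,\overline S)$. Checking one edge at a time gives the submodular inequality
$$c(A\cup B)\le c(A)+c(B)-c(A\cap B). \tag{1}$$

Fix a rational $b$ with $0<b\le\frac13$. A set $S$ is *light* if $p(S)<b$, and *balanced* if $b\le p(S)\le 1-b$. We assume that a balanced set exists. Let $O$ be one of minimum cost, and put $OPT=cost(O)$.

Each edge $uv$ gives two *darts*, $u\to v$ and $v\to u$, each with the cost of the edge. We also regard a dart as an arc of the dual graph $G^D$, directed from the face on its left to the face on its right. Let $D(S)$ be the set of darts leaving $S$. We use two standard facts.

* **(D1)** Every $D(S)$ is a disjoint union of simple directed cycles of $G^D$. Indeed, the boundary walk of a face leaves $S$ as often as it enters $S$, so in-degree equals out-degree in $D(S)$ at every dual vertex.
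* **(D2)** A simple directed cycle of $G^D$ is either a dart followed by its reverse, or equals $D(S)$, where $S$ is the set of vertices of $G$ on one side of it. This is the Jordan curve theorem.

## 3 Overview of algorithm using charges

Fix $0<\epsilon\le1$ and a guess $K>0$ for $OPT$. We rescale the costs, without rounding them, so that the guess becomes a small integer:
$$M=\lceil 2n/\epsilon\rceil,\qquad c(e)=\frac MK\,cost(e).$$

Given integer *charges* $y:V\to\mathbf Z_{\ge0}$, call a cut $(S,\overline S)$ *sparse for $y$* if
$$c(S)\le M\qquad\text{and}\qquad c(S)<\min\bigl(y(S),\,y(\overline S)\bigr).$$
Call $y$ *feasible* if no cut is sparse for it. Lowering charges preserves feasibility. Section 5 shows how to find a sparse cut when there is one.

The algorithm maintains a set $T$ of *frozen* vertices, each with a fixed integer charge $z(v)$. The other vertices are charged in proportion to their weight. At an integer *level* $\lambda\ge0$, the charges are
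$$y_\lambda(v)=\begin{cases}z(v)& v\in T,\\ \lceil\lambda p(v)\rceil& v\notin T.\end{cases}$$
We raise the level until a sparse cut is about to appear, freeze the side of smaller weight, and repeat.

**Algorithm** FREEZE;

1. $T\leftarrow\emptyset$, $\lambda\leftarrow0$
2. **while** $T$ is light **do**

   2.1. Raise $\lambda$ to the largest integer for which $y_\lambda$ is feasible.

   2.2. Find a cut $(S,\overline S)$ that is sparse for $y_{\lambda+1}$, named so that $p(S)\le\frac12$. If $S$ is balanced, **return** $S$.

   2.3. Set $z(v)\leftarrow\lfloor\lambda p(v)\rfloor$ for all $v\in S\setminus T$, and $T\leftarrow T\cup S$.
3. **return** $T$

**end.**

The idea is that the charge on $T$ pays for the cut around $T$. While $T$ is light, each side of the optimal cut has at least as much charge as $T$, so feasibility bounds the charge on $T$ by $c(O)$. The condition $c(S)\le M$ then pays for the last set.

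## 4 Frozen charges pay for the cut

Throughout this section assume $K\ge OPT$, that is, $c(O)\le M$. The algorithm will maintain three invariants:

* **(I1)** $z(v)\le\lambda p(v)$ for all $v\in T$.
* **(I2)** $y_\lambda$ is feasible.
* **(I3)** $c(T)\le z(T)+2|T|$.

They hold initially, since $T=\emptyset$ and $y_0=0$.

**Lemma 4.1** *If $T$ is light and (I1) and (I2) hold, then*

*(a) $z(T)+\lambda/W\le M$, and*

*(b) $z(A)\le c(A)$ for every $A\subseteq T$.*

**Proof:** Let $X$ be either $O$ or $\overline O$. Then $p(X)\ge b>p(T)$, and so $p(X)-p(T)\ge1/W$. Charges are at least $\lambda p$ outside $T$ and at most $\lambda p$ inside $T$. Hence
$$y_\lambda(X)-z(T)=y_\lambda(X\setminus T)-z(T\setminus X)\ \ge\ \lambda\bigl(p(X)-p(T)\bigr)\ \ge\ \lambda/W. \tag{2}$$
The cut $(O,\overline O)$ has $c(O)\le M$ but is not sparse for $y_\lambda$. So one of its sides has $y_\lambda(X)\le c(O)\le M$, and (2) gives (a).

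Adding (2) for the two sides gives $y_\lambda(V)\ge2z(T)$. Thus every $A\subseteq T$ has $y_\lambda(\overline A)\ge z(A)=y_\lambda(A)$. Also $z(A)\le M$, by (a). If $c(A)<z(A)$, the cut $(A,\overline A)$ would therefore be sparse, contrary to (I2). ■

**Lemma 4.2** *Step 2.1 ends with $\lambda\le MW$, step 2.3 strictly enlarges $T$, and both steps preserve the invariants.*

**Proof:** Raising $\lambda$ to another feasible level preserves all three invariants. By Lemma 4.1(a), every such level is at most $MW$. So step 2.1 is well defined, and the cut required in step 2.2 exists.

Consider step 2.3, and let $T$ and $y_{\lambda+1}$ refer to the state just before it. We have $c(S)<y_{\lambda+1}(S)$, so Lemma 4.1(b) rules out $S\subseteq T$. The new values of $z$ satisfy (I1). They can only lower $y_\lambda$, so (I2) is preserved too.

For $v\in S\setminus T$, since $p(v)\le1$,
$$y_{\lambda+1}(v)=\lceil(\lambda+1)p(v)\rceil\le\lfloor\lambda p(v)\rfloor+2=z(v)+2.$$
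Hence $c(S)<z(S)+2|S\setminus T|$. Now (1), (I3) and Lemma 4.1(b) with $A=T\cap S$ give
$$c(T\cup S)\ \le\ \bigl(z(T)+2|T|\bigr)+\bigl(z(S)+2|S\setminus T|\bigr)-z(T\cap S)\ =\ z(T\cup S)+2|T\cup S|.$$
This is (I3) for the new set. ■

**Theorem 4.3** *If $K\ge OPT$, then* FREEZE *halts within $n$ iterations and returns a balanced set of cost at most $(2-\frac1W+\epsilon)K$.*

**Proof:** Lemma 4.2 bounds the number of iterations. A set returned in step 2.2 is balanced and has $c(S)\le M$, so its cost is at most $K$.

Otherwise the output is $T\cup S$, where $T$ and $S$ are the two light sets present just before the last execution of step 2.3. Since the loop ends,
$$b\le p(T\cup S)<2b\le1-b,$$
and the output is balanced. This is the only use of $b\le\frac13$.

By (I1), $z(T)\le\lambda p(T)\le(W-1)\frac\lambda W$. Together with Lemma 4.1(a), this gives
$$W z(T)\le(W-1)\Bigl(z(T)+\frac\lambda W\Bigr)\le(W-1)M.$$
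By (I3), and since $2n\le\epsilon M$,
$$c(T\cup S)\le c(T)+c(S)\le\Bigl(1-\frac1W\Bigr)M+2n+M\le\Bigl(2-\frac1W+\epsilon\Bigr)M.$$
Multiplying by $K/M$ completes the proof. ■

## 5 Finding sparse cuts

We use the *transfer function* of Park and Phillips [10], which moves vertex weights onto darts. As noted in [6], the idea is related to one of Kasteleyn [8].

**Lemma 5.1** *Given $y:V\to\mathbf Z_{\ge0}$, one can find a cut that is sparse for $y$, or determine that there is none, in time $O(n^3M\log(nM))$.*

**Proof:** Replace each $y(v)$ by $\min(y(v),M+1)$. This does not change which cuts are sparse, because a sparse cut has $c(S)\le M$. Now $Y=y(V)\le n(M+1)$. We may assume $Y>0$, since otherwise no cut is sparse. Let $\|x\|$ be the distance from the integer $x$ to the nearest multiple of $Y$, and note that $\|x+x'\|\le\|x\|+\|x'\|$.

Choose a spanning tree of $G$ with root $r$, and send $y(v)$ units of flow from each vertex $v$ to $r$ along the tree. Let $t(d)$ be the net flow along the dart $d$, so that reversing $d$ negates $t(d)$. For a multiset $Q$ of darts, write $c(Q)$ and $t(Q)$ for the sums over $Q$. The net flow $t(D(S))$ out of $S$ is $y(S)$ if $r\notin S$, and $y(S)-Y$ otherwise. In both cases
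$$\|t(D(S))\|=\min\bigl(y(S),y(\overline S)\bigr).$$

Call $Q$ *sparse* if $c(Q)\le M$ and $c(Q)<\|t(Q)\|$. Then a cut $(S,\overline S)$ is sparse exactly when $D(S)$ is. Moreover, *if a sparse multiset $Q$ is split into parts $Q_i$, then some part is sparse.* Indeed, every part has $c(Q_i)\le M$, and
$$\sum_i c(Q_i)=c(Q)<\|t(Q)\|\le\sum_i\|t(Q_i)\|.$$

By (D1), a sparse cut therefore yields a sparse closed walk in $G^D$. Conversely, split any sparse closed walk into simple directed cycles. One of them is sparse. It is not a dart followed by its reverse, since such a cycle has $t=0$. By (D2), it gives a sparse cut. So it suffices to search for a sparse closed walk.

Build a network with a node $(f,x)$ for each face $f$ and each residue $x$ modulo $Y$. For each dart $d$, directed from $f$ to $g$ in $G^D$, and each $x$, add an arc of length $c(d)$ from $(f,x)$ to $(g,x+t(d))$. Walks from $(f,0)$ to $(f,x)$ correspond to closed walks $Q$ at $f$ with $t(Q)\equiv x \pmod Y$, and have length $c(Q)$. Thus a sparse closed walk exists if and only if, for some $f$ and $x$, the distance from $(f,0)$ to $(f,x)$ is at most $M$ and less than $\|x\|$. A shortest path then supplies the walk.

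The network has $O(nY)$ nodes and arcs. Running Dijkstra's algorithm from each of the $O(n)$ nodes $(f,0)$ takes total time $O(n^2Y\log(nY))=O(n^3M\log(nM))$. ■

## 6 Choosing the scale

It remains to choose $K$ and $\epsilon$.

**Theorem 6.1** *Let $0<b\le\frac13$ and $0<\epsilon\le1$. In a planar graph that has a $b$-balanced cut, one of cost at most $(2-\frac1W+\epsilon)\,OPT$ can be found in time*
$$O\Bigl(\frac{n^5}{\epsilon}\,\log\frac n\epsilon\,\log\frac{nW}\epsilon\,\log U\Bigr).$$

**Proof:** Run FREEZE with an arbitrary guess $K$. Stop and declare the run *failed* if the level would exceed $MW$, if step 2.3 does not enlarge $T$, or if the output is not a balanced set of cost at most $(2-\frac1W+\epsilon)K$. By Lemma 4.2 and Theorem 4.3, failure implies $K<OPT$.

Feasibility is monotone in the level, so step 2.1 is a binary search using $O(\log(MW))$ calls to Lemma 5.1. A run has at most $n$ iterations, and so takes time $O(n^4M\log(nM)\log(MW))$.

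Now maintain integers $K_0<K_1$ such that $K_0<OPT$ and the run with guess $K_1$ succeeds. Start with $K_0=0$ and $K_1=U$. Try an integer midpoint, and let it replace $K_1$ on success and $K_0$ on failure. After $O(\log U)$ runs we have $K_1=K_0+1\le OPT$. Return the output of the run with guess $K_1$. ■

**Remark 1** *Positivity of the costs was used only to start this search with $0<OPT$. If zero costs are allowed, first try $K=\frac14$. Success gives a balanced cut of integer cost less than 1, which is optimal, and failure shows that $OPT>0$. A disconnected planar graph can be made connected by adding edges of cost zero.*

Taking $\epsilon=1/W$ gives the theorem of Garg, Saran and Vazirani.

**Theorem 6.2** *Let $0<b\le\frac13$. In a planar graph that has a $b$-balanced cut, one of cost at most twice the optimal can be found in time $O(n^5W\log^2(nW)\log U)$. This is polynomial when the vertex weights are given in unary, even if the edge costs are given in binary.*

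The time bound in Theorem 6.1 depends on $W$ only through its logarithm. Hence we also have:

**Theorem 6.3** *Let $0<b\le\frac13$ and $0<\epsilon\le1$. In a planar graph that has a $b$-balanced cut, with both weights and costs given in binary, a $b$-balanced cut of cost at most $(2+\epsilon)\,OPT$ can be found in time polynomial in the input length and $1/\epsilon$.*
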